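# Extension complexity of minimum up/down polytopes with ramping limits in a fixed rational ratio

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The unit commitment problem asks when to run each of a set of power generators, and at what output, in order to meet demand at least cost. Its mixed-integer formulations are assembled from descriptions of one generator at a time. Ideally, each description gives the convex hull of the generator's schedules and is not much larger than the horizon $T$. In this paper, we study how small such a description can be when the generator has ramping limits.

A generator has a minimum up time $L$ and a minimum down time $l$. Binary variables $u_t$ and $v_t$ record whether it is on, and whether it starts up, in period $t$. Let $x_t$ be its output above the minimum operating level. Given an operating range $R$, ramping limits $a,b>0$, and start-up and shut-down limits $U,D\in[0,R]$, we require

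$$0\le x_t\le Ru_t, \tag{1}$$

$$-b\le x_t-x_{t-1}\le a\quad\text{if } u_{t-1}=u_t=1, \tag{2}$$

$$x_t\le U\ \text{ if } u_{t-1}<u_t,\qquad x_{t-1}\le D\ \text{ if } u_{t-1}>u_t. \tag{3}$$

In Lee et al. (2004), the convex hull in the $u$ variables is described by exponentially many inequalities. In Rajan and Takriti (2005), the authors show that $O(T)$ turn on/off and trivial inequalities suffice once the $v$ variables are added, however large $L$ and $l$ are. They propose maximum up/down times and stronger relaxations as the next subjects of study. Linear size is retained with maximum up/down times (Queyranne and Wolsey, 2017), and also with (1) and (3) (Gentile et al., 2017).

Constraint (2) has proved much harder. Explicit hulls are known for two or three periods and in other special cases (Damcı-Kurt et al., 2016; Pan and Guan, 2016, 2017); see Elgersma et al. (2026) for an overview. The general extended formulations have size $O(T^3)$ (Knueven et al., 2018; Guan et al., 2018; Bacci et al., 2024). Guan et al. (2018) also give a formulation that is linear in $T$ for a fixed generator. Its constant depends on generator data such as the number of output levels, which grows with $T$ when the time grid is refined.

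We assume that $a/b$ is a fixed rational number, and scale the output so that $a$ and $b$ are fixed integers. All other parameters may depend on $T$. Let

$$W=\min\{T,\max\{U,D\}\}.$$

We prove that the smallest extended formulation of the convex hull in $(u,v,x)$ has

$$(1+W)\,T^{1+o(1)}$$

inequalities, for every choice of $L$, $l$, $R$, $U$ and $D$. The upper bound also holds with maximum up/down times.

This has two consequences. Suppose first that the start-up and shut-down limits are within one ramping step of the minimum output. Then the theorem of Rajan and Takriti extends to ramping with only a factor $T^{o(1)}$ lost in size. This case includes the standard model with $a=b$ in Tian et al. (2026), who note that such limits hold in most industrial settings. If instead $U$ or $D$ is of order $T$, then every exact formulation has $\Omega(T^2)$ inequalities. We know of no published superlinear lower bound for this polytope.

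We count inequalities only. Our constants are large, and we do not bound the density of the formulation or the time needed to write it down.

In Section 2, we prove the upper bound. In Section 3, we prove the matching lower bound. In Section 4, we list the cases that remain open.

## 2 Polyhedral study

A *run* is a maximal interval of periods in which the generator is on, and a *rest* is one in which it is off. A run has at most $\bar L$ periods. It has at least $L$ periods unless it contains period $1$ or $T$. Rests are limited in the same way by $\bar l$ and $l$. Here $1\le L\le\bar L\le\infty$ and $1\le l\le\bar l\le\infty$.

A *schedule* is a point $(u,v,x)$ in which $u\in\{0,1\}^T$ obeys these limits, $v_t=u_t(1-u_{t-1})$ for $t\ge2$, and (1)–(3) hold. Let $G_T$ be the convex hull of the schedules. Its *extension complexity* $\operatorname{xc}(G_T)$ is the least number of inequalities in a linear system that projects onto it.

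In this section, $a$ and $b$ are fixed positive integers and $c=a+b$. Asymptotic notation depends on no other parameter. We write $z_+=\max\{z,0\}$.

The *rank* of a family of nonnegative functions on a finite set $X$ is the least number of nonnegative functions on $X$ whose cone contains the family. We use the theorem of Yannakakis (1991) in the following form: $\operatorname{xc}(\operatorname{conv}X)$ differs by at most one from the rank of the affine functions that are nonnegative on $X$. Three rules will be used without comment.

- Rank is subadditive under sums and unions of families.
- Rank does not increase under composition with a fixed map, or under extension by zero from a fixed subset. "Fixed" means the same for all members of the family.
- The nonnegative functions of a quantity with $n$ possible values have rank at most $n$.

We first treat a single change of output (Section 2.1), and then integer output paths (Section 2.2). In Section 2.3, we reduce general linear functions to these paths. In Section 2.4, we combine the pieces.

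### 2.1 Shift inequalities

A *box* is a product $P\times Q$ of two intervals of integers. A *shift function* is a nonnegative function on a box of the form

$$|q-p-d|+F(p)+G(q),\qquad d\in\mathbb Z.$$

For sides of $n$ points, the obvious bound on the rank is $n^2$. We improve it to $n^{1+o(1)}$.

Call a function on a box *simple* if it is a sum of nonnegative functions of $p$, of $q$, and of $q-p$. On a box with sides of $g$ points, the simple functions have rank at most $4g$.

Let $B:\mathbb Z\to\mathbb R$ satisfy $|B(j+1)-B(j)|\le1$, and put $S(p,q)=|q-p|+B(q)-B(p)$. For $I=[i,j]$, define

$$\mu^\pm(I)=(j-i)\pm\bigl(B(j)-B(i)\bigr),\qquad \mu(I)=\min\{\mu^+(I),\mu^-(I)\}.$$

Both $\mu^+$ and $\mu^-$ are nonnegative and additive over adjacent intervals. On $I\times I$, we use the truncation

$$S_I(p,q)=S(p,q)-2\bigl(q-p-\mu^-(I)\bigr)_+-2\bigl(p-q-\mu^+(I)\bigr)_+ .$$

**Lemma 2.1.**

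1. *$S_I\ge0$, and $S-S_I$ is simple. If $I'\subseteq I$, then $S_I-S_{I'}$ is simple on $I'\times I'$.*
2. *$3\mu(I)-S_I$ is simple.*
3. *Let $P,Q\subseteq I$ be disjoint intervals of at most $g$ points. If the interval $\Gamma$ joining their nearest endpoints has length at least $4g$, then $S_I-\mu(\Gamma)/3$ is simple on $P\times Q$.*

*Proof.* Exchanging $p$ with $q$ and $B$ with $-B$ preserves $S_I$ and exchanges $\mu^+$ with $\mu^-$. For $p\le q$,

$$S_I(p,q)=2\min\{q-p,\mu^-(I)\}-\mu^-[p,q]\ge0 .$$

The other claims in part 1 follow because $\mu^\pm(I')\le\mu^\pm(I)$.

For part 2, we may assume $\mu^-(I)\le\mu^+(I)$. Then $\mu^+(I)\ge j-i$, so the last term in the definition of $S_I$ vanishes. Hence

$$3\mu(I)-S_I=2\bigl(\mu(I)-\min\{(q-p)_+,\mu(I)\}\bigr)+\mu^-[p,j]+\mu^-[i,q].$$

For part 3, we may assume that $P$ precedes $Q$. On the box, $|\Gamma|\le q-p\le\frac32|\Gamma|$. If $\mu^-(I)\ge\frac32|\Gamma|$, then

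$$S_I=\mu^+[p,\max P]+\mu^+(\Gamma)+\mu^+[\min Q,q].$$

Otherwise $q-p\ge\frac23\mu^-(I)$, and we write

$$S_I=\bigl(2\min\{q-p,\mu^-(I)\}-\mu^-(I)\bigr)+\mu^-[i,p]+\mu^-[q,j].$$

The first term is at least $\mu^-(I)/3\ge\mu(\Gamma)/3$. ∎

In the next proof, many small boxes share one recursive description. This creates unwanted copies of each local function. By spreading the copies over many directions, we make them small enough to cancel exactly.

**Proposition 2.2.** *The shift functions on a box with sides of at most $n$ points have rank at most $n^{1+o(1)}$.*

*Proof.* Given a shift function, let $B(z)=\min_{q\in Q}\{G(q)+|q-d-z|\}$. Then $G(q)\ge B(q-d)$ and $F(p)\ge-B(p)$. The function is therefore $S(p,q-d)$ plus a simple function.

Let $\rho(n)$ be the rank of the functions $S_I(p_0+p,q_0+q)$ on $\{0,\dots,n-1\}^2$. Here $B$, $p_0$ and $q_0$ are arbitrary, and $I$ is any interval containing both translated sides. By Lemma 2.1(1), it suffices to bound $\rho(n)$. We show that, for an absolute constant $C\ge2$,

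$$\rho(mg)\le Cm\,\rho(g)+4m^2g. \tag{4}$$

Cut the box into an $m\times m$ grid of *cells* with sides of $g$ points. Let $K=1089$. For $k=1,\dots,K$, a *line* of direction $k$ is a class of cells whose grid positions agree modulo $\mathbb Z(-6,6+k)$. There are at most $(12+k)m$ lines of direction $k$, and hence at most $Cm$ lines in all. Each cell lies on $K$ lines, and two distinct cells share at most one. The cells and lines are fixed.

Now take a function $S_I$ in the family, and work in translated coordinates. A cell with lower corner $(p',q')$ is *near* if $|q'-p'|\le5g$, and *far* otherwise. A far cell satisfies the hypothesis of Lemma 2.1(3). For a near cell, let $I'$ be the smallest interval containing its two sides. Then

$$I'\subseteq[p'-5g,p'+6g]\cap[q'-5g,q'+6g].$$

It follows that every other cell on a line through a near cell is far, and that its interval $\Gamma$ contains $I'$. Moreover, a unit segment belongs to at most $121$ of the intervals $I'$: there are at most $11$ choices of $p'$, and then at most $11$ of $q'$.

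For each near cell and each line through it, copy the restriction of $S_{I'}/K$ from that cell to every cell of the line by translation. Extend the result by zero. All functions obtained in this way have rank at most $Cm\,\rho(g)$. Subtract them from $S_I$.

On a near cell, the remainder is $S_I-S_{I'}$, which is simple. On a far cell, it is

$$\Bigl(S_I-\frac{\mu(\Gamma)}3\Bigr)+\frac1K\sum\bigl(3\mu(I')-\text{copy of }S_{I'}\bigr)+\Bigl(\frac{\mu(\Gamma)}3-\frac3K\sum\mu(I')\Bigr).$$

The sums are over the near cells that share a line with it. The first two terms are simple by Lemma 2.1. Since $\sum\mu^\pm(I')\le121\mu^\pm(\Gamma)$ and $K=9\cdot121$, the last term is a nonnegative constant. Thus the remainder is simple on every cell, which proves (4).

As $\rho(1)\le1$, we get $\rho(m^d)\le5mC^dm^d$. Take $d=\lceil\sqrt{\log_2n}\rceil$ and $m=2^d$. ∎

Write $\Delta(e,e',e'')=|e-e'|+|e'-e''|-|e-e''|$.

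**Corollary 2.3.** *Let $z,z',z''$ be fixed integer functions on a finite set. Suppose $z'-z$ and $z''-z$ each range over an interval of $n$ points. The functions $\Delta(z-k,z'-k',z''-k'')$, for integers $k,k',k''$, have rank at most $n^{1+o(1)}$.*

*Proof.* They are shift functions of $p=z'-z$ and $q=z''-z$. ∎

Corollary 2.3 is in the spirit of the sorting-network formulation of Goemans (2015). Unlike the corollary, Proposition 2.2 allows $F$ and $G$ to be arbitrary.

### 2.2 Chains

A *chain* consists of integer bounds $r_0,\dots,r_n\ge0$, with $n\ge1$. At most two of the steps $1,\dots,n$ are *exceptional*. The others are *ordinary*, and have $r_i=r_{i-1}$. The chain has *size* $g\ge2$ if $n$ and all $r_i$ are at most $g$.

A *sequence* is an integer vector with $0\le x_i\le r_i$. It is a *path* if $-b\le x_i-x_{i-1}\le a$ at every ordinary step. A *target* is a vector $w\in\mathbb Z^n$ with $-b\le w_i\le a$ at every ordinary step. Put $\omega_i=w_1+\dots+w_i$ and $e_i=x_i-\omega_i$, and define the *deviation*

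$$\operatorname{dev}_w(x)=\sum_{i=1}^n|x_i-x_{i-1}-w_i|=\sum_{i=1}^n|e_i-e_{i-1}|.$$

Let $\delta_w(p,q)$ be the least deviation of a sequence, not necessarily a path, with $x_0=p$ and $x_n=q$.

Both proofs below use the binary tree obtained by halving $[0,n]$ repeatedly, down to single steps. Its intervals have total length $O(g\log g)$. Only $O(\log g)$ of them contain an exceptional step.

**Lemma 2.4.** *On the paths of a chain of size $g$, the functions*

$$\operatorname{dev}_w(x)+F(x_0)+G(x_n),\qquad\text{where }\ \delta_w(p,q)+F(p)+G(q)\ge0\ \text{ for all }p,q,$$

*have rank at most $g^{1+o(1)}$.*

*Proof.* Let $V_i(z)$ be the minimum of $F(x_0)$ plus the deviation on $[0,i]$, over sequences with $x_i=z$. Then $V_0=F$ and $V_n+G\ge0$.

A tree interval $J=[i,j]$ is *free* for a path $x$ if it is a single step, or if all its steps are ordinary and $c|J|\le x_i\le r_i-c|J|$. The maximal free intervals partition the steps, and they depend on $x$ alone. Our function is $(V_n+G)(x_n)$ plus the sum, over these intervals, of

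$$\Bigl(\sum_{k=i+1}^j|e_k-e_{k-1}|-|e_j-e_i|\Bigr)+\Bigl(|e_j-e_i|+V_i(x_i)-V_j(x_j)\Bigr). \tag{5}$$

The first term of (5) is a sum of functions $\Delta(e_{i'},e_k,e_{j'})$, one for each tree interval $[i',j']\subseteq J$ with a splitting point $k$. By Corollary 2.3, it has rank at most $|J|g^{o(1)}$.

The second term is nonnegative for every $x_i$ that makes $J$ free and every $x_j\in[0,r_j]$. Indeed, a sequence can follow the target from $x_i$ and jump to $x_j$ at the last step. So this term is a shift function.

If $J$ is the root, or its parent contains an exceptional step, we apply Proposition 2.2 with sides $O(g)$. There are $O(\log g)$ such intervals. Otherwise the parent $J'$, which is not free, begins within $c|J'|$ of a bound. Then $x_i$ and $x_j$ are both within $2c|J'|$ of that bound, and two boxes with sides $O(|J|)$ suffice. Summing over $J$ proves the lemma. ∎

Next, we replace the whole interior of a chain by one variable. This step is what makes the final bound independent of $L$ and $\bar L$.

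A *center* is a triple $(Y,y,r)$, where $Y$ is a set of paths, $y:Y\to\{0,\dots,r\}$, and $r\le2x_0$ for all $x\in Y$. Given a target, a *summary* on this center is a function

$$\Phi(x)=\gamma+|x_0-y(x)-\alpha|+|x_n-y(x)-\beta|$$

with integers $\alpha,\beta,\gamma$. We require that, for each $z\in\{0,\dots,r\}$, some sequence from $z+\alpha$ to $z+\beta$ has deviation at most $\gamma$. Changing the two ends of that sequence gives

$$\delta_w(p,q)\le\gamma+|p-z-\alpha|+|q-z-\beta|\qquad\text{for all }p,q,z. \tag{6}$$

The *loss* of the summary is the function $\operatorname{dev}_w-\Phi$ on $Y$.

**Lemma 2.5.** *A chain of size $g$ has a fixed list of $O(\log g)$ centers with the following property. For each target, one can select centers whose sets $Y$ partition the paths, and a summary with nonnegative loss on each. On any one center, these losses have rank at most $g^{1+o(1)}$.*

*Proof.* For a path, let $h=\min_ix_i$ and $h'=\min_i(r_i-x_i)$. Let $k$ be the largest member of $\{0,1,2,4,\dots\}$ with $k\le\min\{h,h'\}$, so that $\min\{h,h'\}\le2k$. Classify the paths by $k$ and by whether $h\le h'$.

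Each nonempty class $Y$ receives two centers. The first has $r=2k$, with $y=h$ if $h\le h'$ and $y=2k-h'$ otherwise. The second is $(Y,0,0)$. The reflection $x_i\mapsto r_i-x_i$, which exchanges $a$ and $b$, lets us assume $h\le h'$.

Fix a target. On $Y$, each $e_i$ lies in $Z_i=[k-\omega_i,\ r_i-k-\omega_i]$.

*Case 1: the $Z_i$ have a common point.* Select the first center, with $\alpha=-\min_i\omega_i$, $\beta=\alpha+\omega_n$ and $\gamma=0$. The common point gives $2k+\alpha+\omega_i\le r_i$ for all $i$. Hence, for $0\le z\le2k$, the vector $(z+\alpha+\omega_i)_i$ is a sequence of deviation zero. We therefore have a summary.

For a tree interval $J=[i,j]$, define

$$\zeta_J=\min_{J}x-\min_{J}\omega,\qquad \Phi_J=|e_i-\zeta_J|+|\zeta_J-e_j|.$$

At the root, $\Phi_J=\Phi$. Note that $\min\{p,q\}-\min\{p',q'\}$ always lies between $p-p'$ and $q-q'$. So $\Phi_J=|e_i-e_j|$ for a single step. Likewise, if $J$ splits at $\tau$ into $J_1$ and $J_2$, then $\zeta_J$ lies between $\zeta_{J_1}$ and $\zeta_{J_2}$. Consequently,

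$$\Phi_{J_1}+\Phi_{J_2}-\Phi_J=\Delta(\zeta_{J_1},e_\tau,\zeta_{J_2})+\Delta(e_i,\zeta_{J_1},\zeta_J)+\Delta(\zeta_J,\zeta_{J_2},e_j).$$

The loss is the sum of these expressions over the tree. Values of $x$ on $J$ differ by at most $c|J|$ if all steps of $J$ are ordinary, and by at most $g$ otherwise. Corollary 2.3 gives the rank bound.

*Case 2: the $Z_i$ have no common point.* Let $j$ be the first index with $Z_0\cap\dots\cap Z_j=\emptyset$. Let $\zeta$ be the point of $Z_0\cap\dots\cap Z_{j-1}$ nearest to $Z_j$. Put $e_i^*=\zeta$ for $i<j$. For $i\ge j$, let $e_i^*$ be the point of $Z_i$ nearest to $e^*_{i-1}$. Let $\gamma=\sum_i|e_i^*-e_{i-1}^*|$.

Take any $e\in\prod_iZ_i$. The point $\zeta$ lies between $e_j$ and some earlier $e_i$, so

$$\sum_{i\le j}|e_i-e_{i-1}|\ge|e_0-\zeta|+|\zeta-e_j^*|+|e_j^*-e_j|.$$

For $i>j$, we have

$$|e_{i-1}^*-e_{i-1}|+|e_{i-1}-e_i|\ge|e_{i-1}^*-e_i|=|e_{i-1}^*-e_i^*|+|e_i^*-e_i|.$$

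Adding these inequalities gives

$$\sum_i|e_i-e_{i-1}|\ge\gamma+|e_0-e_0^*|+|e_n-e_n^*|. \tag{7}$$

Select the second center, with $\alpha=e_0^*$ and $\beta=e_n^*+\omega_n$. The sequence $e^*+\omega$ shows that this is a summary. By (7), its loss is one of the functions of Lemma 2.4, for the chain with variables $x_i-k$ and bounds $r_i-2k$. ∎

### 2.3 Threshold costs

We now return to real parameters $R,U,D$. Let

$$\Lambda=\bigl(\{0,U,D,R\}+\mathbb Z\bigr)\cap[0,R].$$

At a vertex of the output polytope of a run, every output is linked to a tight bound by tight ramping constraints. All its outputs therefore lie in $\Lambda$.

We use two standard devices: thresholding (compare Hochbaum, 2001) and rounding with a common shift (Bertsimas et al., 1999). Given numbers $C_\tau$ and $M>\max_\tau|C_\tau|$, let $w_\tau^\theta=a$ if $\theta>C_\tau$, and $w_\tau^\theta=-b$ otherwise. The convex function

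$$f_\tau(z)=\frac12\int_{-M}^M|z-w_\tau^\theta|\,d\theta$$

has slope $-M$ below $-b$, slope $C_\tau$ on $[-b,a]$, and slope $M$ above $a$. For $x$ on an interval of periods, put $\operatorname{cost}(x)=\sum_\tau f_\tau(x_\tau-x_{\tau-1})$, summed over the steps of the interval.

For $\xi\in[0,1)$, let $x^\xi=\lfloor x+\xi\rfloor$ componentwise. Each step of $x^\xi$ is the floor or the ceiling of the corresponding step of $x$, and averages to it over $\xi$. So rounding preserves the ramping limits. Moreover, for $x$ with values in $\Lambda$,

$$\operatorname{cost}(x)=\frac12\int_{-M}^M\!\int_0^1\operatorname{dev}_{w^\theta}(x^\xi)\,d\xi\,d\theta=\sum_\kappa\lambda_\kappa\operatorname{dev}_\kappa(x^\kappa).$$

Here $\kappa$ ranges over the finitely many pairs of a target $w^\theta$ and a rounding of $\Lambda$ that have weight $\lambda_\kappa>0$. These pairs and weights are defined for the whole horizon, and do not depend on the interval. There are at most four distinct roundings. We write $\delta_\kappa$ for the least deviation in the chain with all bounds $\lfloor R+\xi\rfloor$.

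**Lemma 2.6.** *Let $i<j$, and suppose $F(x_i)+\operatorname{cost}(x)+G(x_j)\ge0$ for all $x\in\Lambda^{[i,j]}$. This function is the sum of a nonnegative function of $x_i$, a nonnegative function of $x_j$, and*

$$\sum_\kappa\lambda_\kappa\bigl(\operatorname{dev}_\kappa(x^\kappa)+F_\kappa(x_i^\kappa)+G_\kappa(x_j^\kappa)\bigr),$$

*where $\delta_\kappa(p,q)+F_\kappa(p)+G_\kappa(q)\ge0$ for all $\kappa,p,q$.*

*Proof.* Fix $p,q\in\Lambda$. Let $H(p,q)$ be the least cost of a real vector with ends $p,q$ and entries in $[0,R]$. The breakpoints of $f_\tau$ are integers, so the vertex argument above gives a minimizer $x$ with values in $\Lambda$. Thus $H+F+G\ge0$.

By optimality, there are subgradients $\pi_\tau\in\partial f_\tau(x_\tau-x_{\tau-1})$ such that, for $i<\tau<j$,

$$\pi_\tau>\pi_{\tau+1}\Rightarrow x_\tau=0,\qquad \pi_\tau<\pi_{\tau+1}\Rightarrow x_\tau=R.$$

Let $\theta\in(-M,M)$ differ from all $\pi_\tau$. If $\pi_\tau>\theta$, then $x_\tau-x_{\tau-1}\ge w^\theta_\tau$. If $\pi_\tau<\theta$, the reverse inequality holds. Rounding preserves both. Hence the signs of $\pi_\tau-\theta$ satisfy the same optimality conditions for $x^\xi$ and $\operatorname{dev}_{w^\theta}$, with bound $\lfloor R+\xi\rfloor$. Therefore

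$$H=\sum_\kappa\lambda_\kappa H_\kappa,\qquad H_\kappa(p,q)=\delta_\kappa(p^\kappa,q^\kappa).$$

Replacing two sequences by their componentwise minimum and maximum does not increase their total deviation. So each $H_\kappa$ is a Monge matrix: $H_\kappa(p,q)+H_\kappa(p',q')\le H_\kappa(p,q')+H_\kappa(p',q)$ for $p\le p'$ and $q\le q'$.

For given supplies and demands, the northwest corner rule solves the transportation problem for every Monge cost matrix (Hoffman, 1963). The optimal value is thus additive over such matrices. By duality, so is the support function of the polyhedron $\{(F,G):H+F+G\ge0\}$. This polyhedron is therefore the weighted Minkowski sum of the corresponding polyhedra for the $H_\kappa$.

We obtain $(F,G)=\sum_\kappa\lambda_\kappa(F'_\kappa,G'_\kappa)$ with $H_\kappa+F'_\kappa+G'_\kappa\ge0$. Finally, let $F_\kappa(z)=\min\{F'_\kappa(p):p^\kappa=z\}$, and define $G_\kappa$ likewise. ∎

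### 2.4 Extended linear description

A *band* is a set of pairs $1\le s\le t\le N$ defined by lower and upper bounds on $s$, on $t$, and on $t-s$. A *run of the band* is such a pair together with outputs $x\in\Lambda^{[s,t]}$ that satisfy the ramping limits, $x_s\le U$ and $x_t\le D$.

**Proposition 2.7.** *Suppose $U,D\le W\le N$. On the runs of a band, the nonnegative functions of the form*

$$\phi(s)+\psi(t)+\sum_{\tau=s}^t\eta_\tau x_\tau \tag{8}$$

*have rank at most $(1+W)N^{1+o(1)}$.*

*Proof.* Increasing $N$ by a factor $N^{o(1)}$, we assume $N=m^d$ with $m=2^d$ and $d\ge1$. Then $m$ and $(\log N)^{O(d)}$ are both $N^{o(1)}$.

*Step 1: replacing the limits by penalties.* Let $C_\tau=\sum_{k\ge\tau}\eta_k$. Summation by parts gives

$$\sum_{\tau=s}^t\eta_\tau x_\tau=C_sx_s+\sum_{\tau=s+1}^tC_\tau(x_\tau-x_{\tau-1})-C_{t+1}x_t.$$

On runs, (8) can therefore be written as

$$\phi'(s,x_s)+\operatorname{cost}(x)+\psi'(t,x_t). \tag{9}$$

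The constants $f_\tau(0)$ are absorbed into $\phi'$ and $\psi'$ through their partial sums. We also include $M(x_s-U)_+$ in $\phi'$ and $M(x_t-D)_+$ in $\psi'$. If $x$ violates a limit, then (9) exceeds (8) by an amount that tends to infinity with $M$. Since $\Lambda$ is finite, we can choose $M$ so that (9) is nonnegative for all $(s,t)$ in the band and all $x\in\Lambda^{[s,t]}$.

*Step 2: cutting a run into blocks.* For $i=0,\dots,d$, partition the periods into consecutive intervals of $m^i$ periods, said to have *level* $i$. A *square* is a product of two intervals of the same level.

Given $(s,t)$ in the band, let $S_i\ni s$ and $E_i\ni t$ have level $i$. Let $j<d$ be the largest level at which $S_j\times E_j$ lies in the band. We call this the *central square* of the run. We cut the run at the periods

$$s=\max S_0\le\dots\le\max S_j\le\min E_j\le\dots\le\min E_0=t.$$

Put $g_i=\lceil W\rceil+cm^i$. On $[s,\max S_i]$ and $[\min E_i,t]$, the outputs of the run and their roundings are at most $g_i$.

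For an interval $S$ of any level, let $A_S(z)$ be the minimum of $\phi'(s,x_s)+\operatorname{cost}(x)$ over $s\in S$ and $x\in\Lambda^{[s,\max S]}$ ending at $z$. Define $B_E(z)$ symmetrically from $\psi'$, with $x$ starting at $z$ in period $\min E$. Then (9) is a telescoping sum with one term for each block:

$$A_{S_i}+\operatorname{cost}-A_{S_{i+1}},\qquad A_{S_j}+\operatorname{cost}+B_{E_j},\qquad -B_{E_{i+1}}+\operatorname{cost}+B_{E_i}\qquad(i<j).$$

In each term, the first function is evaluated at the first output of the block, and the last function at the last output. Every term is nonnegative for all vectors with values in $\Lambda$. For the central term, this holds because the whole central square lies in the band.

A block consisting of one period contributes a nonnegative function of one output. To every other block we apply Lemma 2.6.

*Step 3: the outer blocks.* There are $O(N/m^i)$ outer blocks of level $i$, one for each possible $S_i$ or $E_i$. For each of them and each rounding, apply Lemma 2.4 with bound $\min\{\lfloor R+\xi\rfloor,g_{i+1}\}$. Lowering the bound only increases $\delta_\kappa$, so the hypothesis of that lemma holds. Including the functions of one output, the total rank is at most

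$$\sum_{i<d}\frac N{m^i}\,g_{i+1}N^{o(1)}=(1+W)N^{1+o(1)}.$$

*Step 4: the central blocks.* These blocks may be long, so they must share their descriptions.

Call a square *used* if it equals $S_i\times E_i$ for some pair in the band, with $j\le i<d$. Its parent meets the band but is not contained in it, and so is crossed by one of the six lines bounding the band. Hence there are $O(m^2N/m^{i+1})$ used squares of level $i$. In particular, the functions of one output arising from central blocks are within the claimed bound.

A used square $\Omega=S\times E$ is *proper* if $\max S<\min E$. Its *core* is then $[\max S,\min E]$. Fix a rounding, and regard the core as a chain with all bounds $\lfloor R+\xi\rfloor$ and no exceptional steps. If $\Omega$ has level $i$, let $X(\Omega)$ be the set of paths on its core whose two ends are at most $g_i$.

We construct centers and summaries on $X(\Omega)$, proceeding from large squares to small ones. Let $\Omega'=S'\times E'$ be the parent of $\Omega$. The core of $\Omega$ has two *flanks*, its parts in $S'$ and in $E'$. On the flanks, every path in $X(\Omega)$ is at most $g_{i+1}$.

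- If $\Omega'$ is not proper, the flanks cover the core. We apply Lemma 2.5 to the core, with its bounds capped at $g_{i+1}$.
- If $\Omega'$ is proper, paths in $X(\Omega)$ restrict to paths in $X(\Omega')$. For each center $(Y',y',r')$ of $\Omega'$, form the chain consisting of the left flank, the variable $y'$, and the right flank. The flank bounds are capped at $g_{i+1}$, and $y'$ has bound $r'\le2g_{i+1}$. The two steps at $y'$ are exceptional. We apply Lemma 2.5 to this chain.

In both cases the chain has size $O(g_{i+1})$. We pull its centers back to $X(\Omega)$ and discard the empty ones. Each square receives at most $(O(\log N))^d=N^{o(1)}$ centers, all fixed.

Now fix a target on the whole horizon. Suppose it selects a center of $\Omega'$ whose summary has constants $\alpha',\beta',\gamma'$. Give the two exceptional steps the targets $-\alpha'$ and $\beta'$. Take the summaries supplied by Lemma 2.5, and add $\gamma'$ to each.

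By (6), any sequence of the short chain can be filled in over the core of $\Omega'$ with extra deviation at most $\gamma'$. So we have obtained summaries for the core of $\Omega$. Their losses satisfy

$$\operatorname{loss}(\Omega)=\operatorname{loss}(\Omega')+\operatorname{new}(\Omega), \tag{10}$$

where $\operatorname{new}(\Omega)$ is the loss from Lemma 2.5. If $\Omega'$ is not proper, the first term on the right is absent. Over all targets and centers, $\operatorname{new}(\Omega)$ has rank at most $g_{i+1}N^{o(1)}$.

Consider finally the term of type $\kappa$ in Lemma 2.6, for a run whose central square $\Omega$ is proper and has level $j$. It equals

$$\operatorname{loss}(\Omega)+(\Phi+F_\kappa+G_\kappa).$$

By (6), Lemma 2.4 applies to the expression in parentheses. The chain has three variables, namely the two ends of the core and $y$, and both steps are exceptional. This gives rank at most $g_jN^{o(1)}$ for each $\Omega$.

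By (10), the loss is the sum of $\operatorname{new}(S_i\times E_i)$ over the proper squares with $i\ge j$. The target of type $\kappa$ is the same for all runs. Thus $\operatorname{new}(S_i\times E_i)$ is a single function on the fixed set of runs that use this square, whatever their central squares may be. It is counted only once.

Over the at most four roundings, the total rank is at most

$$\sum_{i<d}\frac{m^2N}{m^{i+1}}\,g_{i+1}N^{o(1)}=(1+W)N^{1+o(1)}. \qquad ∎$$

We can now prove the upper bound.

**Theorem 2.8.** *Let $a$ and $b$ be fixed positive integers, and let $W=\min\{T,\max\{U,D\}\}$. Then*

$$\operatorname{xc}(G_T)\le(1+W)\,T^{1+o(1)},$$

*uniformly in $R$, $U$, $D$ and the minimum and maximum up/down times.*

*Proof.* Let $X$ be the finite set of schedules in which the outputs of each run form a vertex of that run's output polytope. Then $G_T=\operatorname{conv}X$.

Form an acyclic network. It has an arc from $(s,\text{on})$ to $(t+1,\text{off})$ for each permitted run $[s,t]$, and an arc from $(s,\text{off})$ to $(t+1,\text{on})$ for each permitted rest. Merge the two nodes of period $1$ into a source, and those of period $T+1$ into a sink.

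A linear function of a schedule is a sum, over its runs, of expressions of the form (8). Give each run arc the minimum of this expression as its length, give each rest arc length zero, and take optimal shortest-path potentials. Any affine function that is nonnegative on $X$ then becomes a nonnegative constant plus the reduced costs of the runs and rests of the schedule. These reduced costs have the form (8), and are nonnegative for all feasible outputs.

It suffices to bound their rank on single runs and rests, since each generating function can then be summed over the runs or rests of a schedule. According to whether they contain period $1$ or $T$, the permitted runs form four bands, and so do the rests. For the rests, apply Proposition 2.7 with $R=U=D=0$.

Suppose $\max\{U,D\}\le T$.

- Runs containing neither end of the horizon are covered directly by Proposition 2.7.
- A run with $s>1$ and $t=T$ has $x_T\le(a+1)T$. Extend it for $(a+1)T$ periods by $x_{\tau+1}=(x_\tau-1)_+$, with $\eta_\tau=0$ in the new periods. It becomes a run of a band with one possible final period. Every run of that band restricts to a feasible run, so the function stays nonnegative and Proposition 2.7 applies.
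- Runs with $s=1$ and $t<T$ are symmetric.
- The output polytope of the run $[1,T]$ has $O(T)$ inequalities, so it contributes rank $O(T)$.

Suppose instead that $\max\{U,D\}>T$. At a vertex, some output of the run equals $0$, $U$, $D$ or $R$, and all its outputs lie within $cT$ of that value. Restrict the outputs to each of these four windows in turn, and translate the window to begin at zero. A vertex in the window remains a vertex, and the new range and limits are at most $2cT$. A limit that is absent at an end of the horizon is set equal to the range. Proposition 2.7, with $N=2cT$, gives rank $T^{2+o(1)}$. ∎

## 3 Lower bound

In this section, we show that the factor $1+W$ is necessary. The ramping limits need not have a rational ratio.

**Theorem 3.1.** *Let $a,b>0$ be fixed real numbers, and let there be no maximum up/down times. For all $L,l,R,U,D$,*

$$\operatorname{xc}(G_T)=\Omega\bigl((1+W)T\bigr).$$

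*Proof.* By reversing time, we may assume $U\ge D$. Let

$$n=\left\lfloor\frac{\min\{U,b(T-1)\}}{a+3b}\right\rfloor,\qquad k_0=\lceil an/b\rceil.$$

Since $\dim G_T\ge T$, we may assume $n\ge1$, and it suffices to prove a bound of $\Omega(nT)$.

We work on the face given by $u_1=0$, $u_T=1$ and $v_t=u_t-u_{t-1}$ for all $t\ge2$. On this face the generator starts once and never stops, which is permitted for all $L$ and $l$. Choose $\Omega(T/n)$ disjoint *stretches* of $2n+k_0$ consecutive periods in $[2,T]$. In a given stretch, let $I=[h-n+1,h]$ be its first $n$ periods.

*Inequalities.* Take $\sigma\in\{-1,1\}^I$ and an integer $k\in[k_0,k_0+n-1]$. Define $y$ by $y_h=bk$, with $y_\tau-y_{\tau-1}=a$ if $\sigma_\tau=1$ and $y_\tau-y_{\tau-1}=-b$ otherwise. With $e_\tau=x_\tau-y_\tau u_\tau$, consider

$$\sum_{\tau\in I}\sigma_\tau(e_{\tau-1}-e_\tau)+2x_{h+k}-e_h\ge0. \tag{11}$$

This inequality is valid on the face. First, $x_{h+k}\ge(e_h)_+$, so the last two terms total at least $|e_h|$. Next, let $s$ be the start-up period. The summand is $0$ for $\tau<s$, is $-\sigma_se_s$ for $\tau=s$, and is $|e_\tau-e_{\tau-1}|$ for $\tau>s$. If $s\in I$, the left side is therefore at least $|e_s|-\sigma_se_s\ge0$. Otherwise all summands are nonnegative.

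*Schedules.* Take $s\in I$, signs $\sigma_{>s}$ for the later periods of $I$, and an integer $k'\in[k_0+1,k_0+n]$. The schedule $(s,\sigma_{>s},k')$ starts in period $s$. It takes the steps $a$ or $-b$ prescribed by the signs, and arrives at $x_h=bk'$. It then descends by $b$ per period to zero output and remains on. Its outputs lie in $[0,(a+3b)n]\subseteq[0,U]$, so it is feasible.

Form the matrix of slacks of these inequalities at these schedules, over all stretches. Within one stretch, the entry of $(\sigma,k)$ at a schedule $(s,\sigma_{>s},k')$ with matching signs is

$$b\bigl(|k'-k|-\sigma_s(k'-k)\bigr). \tag{12}$$

It is positive exactly when $\sigma_s=-1$ and $k<k'$, or $\sigma_s=1$ and $k>k'$. *Mark* this entry if $\sigma_s=-1$ and $k'=k+1$. Each stretch has $n^22^{n-1}$ marked entries.

By the theorem of Yannakakis, the positive entries can be covered by at most $\operatorname{xc}(G_T)+1$ submatrices whose entries are all positive. Fix one of these submatrices. An inequality has slack zero at every schedule of a later stretch. So the marked entries of the submatrix come from a single stretch. We claim that there are at most $2^{n+1}$ of them.

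Choose $\sigma$ uniformly at random, and reveal $\sigma_h,\sigma_{h-1},\dots$ in order. Let $K_s$ be the set of $k'$ for which $(s,\sigma_{>s},k')$ is a column of the submatrix. Let $k^*_s$ be the least element of the sets $K_\tau$ with $\tau>s$ and $\sigma_\tau=-1$, or $\infty$ if there is none. Call $s$ *critical* if $k_s^*\in K_s$. This is decided before $\sigma_s$ is revealed.

By (12), any row $(\sigma,k)$ of the submatrix has $k<k_s^*$. If $\sigma_s=1$ at a critical period, it must also have $k>k_s^*$. In that event there is no row with this $\sigma$.

Again by (12), all marked entries of the submatrix with a given $\sigma$ have the same $k$. After the first of them is revealed, $k_s^*=k+1$. Each further one therefore occurs at a critical period.

Thus the number of marked entries with this $\sigma$ is at most one plus the number of initial signs $-1$ at critical periods. Its expectation is at most $1+\sum_{i\ge1}2^{-i}=2$, which proves the claim. Each stretch requires at least $n^2/4$ submatrices, for a total of $\Omega(nT)$. ∎

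Combining Theorems 2.8 and 3.1, we have the following result.

**Corollary 3.2.** *For fixed positive integers $a,b$ and no maximum up/down times, $\operatorname{xc}(G_T)=(1+W)T^{1+o(1)}$, uniformly in $L,l,R,U,D$. In particular, it is $T^{1+o(1)}$ if $U\le a$ and $D\le b$, and it is $T^{2+o(1)}$ if $\max\{U,D\}\ge T$.*

## 4 Conclusions

For a fixed rational ratio of the ramping limits, we determined the extension complexity of the minimum up/down polytope with ramping, up to a factor $T^{o(1)}$. To this accuracy, the minimum up/down times and the operating range have no effect on the size, and maximum up/down times do not raise the upper bound. The only parameters that matter are the start-up and shut-down limits, measured in ramping steps.

Our upper bound does not cover irrational ratios $a/b$, for which the outputs at vertices no longer lie on a grid of bounded density. It also does not cover additional variables for piecewise linear costs or spinning reserve, since Lemma 2.6 uses linearity in the output. Finally, the construction is not practical as it stands. It would be useful to know whether $O(T\log^{O(1)}T)$ sparse inequalities, with moderate constants, suffice when $W$ is bounded.

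## References

Bacci, T., Frangioni, A., Gentile, C., and Tavlaridis-Gyparakis, K. (2024). New mixed-integer nonlinear programming formulations for the unit commitment problems with ramping constraints. *Operations Research*, 72:2153–2167.

Bertsimas, D., Teo, C., and Vohra, R. (1999). On dependent randomized rounding algorithms. *Operations Research Letters*, 24:105–114.

Damcı-Kurt, P., Küçükyavuz, S., Rajan, D., and Atamtürk, A. (2016). A polyhedral study of production ramping. *Mathematical Programming*, 158:175–205.

Elgersma, M. B., Aardal, K. I., de Weerdt, M. M., and Morales-España, G. (2026). Tight formulations for unit commitment with different levels of details – Part I: Models and theoretical insights. arXiv:2607.07421.

Gentile, C., Morales-España, G., and Ramos, A. (2017). A tight MIP formulation of the unit commitment problem with start-up and shut-down constraints. *EURO Journal on Computational Optimization*, 5:177–201.

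Goemans, M. X. (2015). Smallest compact formulation for the permutahedron. *Mathematical Programming*, 153:5–11.

Guan, Y., Pan, K., and Zhou, K. (2018). Polynomial time algorithms and extended formulations for unit commitment problems. *IISE Transactions*, 50:735–751.

Hochbaum, D. S. (2001). An efficient algorithm for image segmentation, Markov random fields and related problems. *Journal of the ACM*, 48:686–701.

Hoffman, A. J. (1963). On simple linear programming problems. In *Convexity*, Proceedings of Symposia in Pure Mathematics 7, pages 317–327. American Mathematical Society.

Knueven, B., Ostrowski, J., and Wang, J. (2018). The ramping polytope and cut generation for the unit commitment problem. *INFORMS Journal on Computing*, 30:739–749.

Lee, J., Leung, J., and Margot, F. (2004). Min-up/min-down polytopes. *Discrete Optimization*, 1:77–85.

Pan, K. and Guan, Y. (2016). A polyhedral study of the integrated minimum-up/-down time and ramping polytope. arXiv:1604.02184.

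Pan, K. and Guan, Y. (2017). Convex hulls for the unit commitment polytope. arXiv:1701.08943.

Queyranne, M. and Wolsey, L. A. (2017). Tight MIP formulations for bounded up/down times and interval-dependent start-ups. *Mathematical Programming*, 164:129–155.

Rajan, D. and Takriti, S. (2005). Minimum up/down polytopes of the unit commitment problem with start-up costs. IBM Research Report.

Tian, B., Pan, K., and Li, C.-L. (2026). A polyhedral study on unit commitment with a single type of binary variables. arXiv:2602.22058.

Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43:441–466.
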